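# Recognizing Faces of Cut Polytopes Is coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchheim and Rinaldi showed that the polytope of an unconstrained Boolean optimization problem without exclusive disjunctions or equivalences is affinely isomorphic to a face of a cut polytope. Some side constraints preserve this property and others destroy it. We ask whether the two kinds can be told apart. We prove that it is coNEXP-complete to decide whether a 0/1-polytope is affinely isomorphic to a face of the cut polytope of some graph, where the graph need not be complete. This holds if the polytope is given by the list of its vertices, and also if it is given by a single linear equation in binary variables.

We also determine how large the graph has to be. Every $d$-dimensional face of a cut polytope already occurs for a graph with at most $2^d$ nodes. There are faces with only $O(d)$ vertices that require $2^{\Omega(d)}$ nodes.

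*Key words:* Boolean optimization, cut polytope, set partitioning, affine isomorphism, computational complexity

*AMS subject classifications:* 90C57, 52B12, 68Q17

## 1. Introduction

A convenient way to obtain cutting planes for a zero-one problem is to identify its polytope with a face of a polytope that is already well studied. Every linear description of the latter then restricts to a description of the former, and no variables have to be projected out. Buchheim and Rinaldi did this for polynomial zero-one optimization [4] and for Boolean objective functions without exclusive disjunctions or equivalences [3], with the cut polytope as the target. In Section 4.4 of [3] they observe that packing and partitioning constraints fit into their construction, whereas general linear constraints do not.

This leaves open which constraints can be accommodated. When one construction fails, another graph might still work, so the question concerns the polytope itself: is it isomorphic to a face of any cut polytope at all?

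In this paper, we show that this question is coNEXP-complete, even if all vertices of the polytope are listed in the input. The same is true for the convex hull of the binary solutions of one linear equation. Without any complexity assumption, there is therefore no polynomial-time test, and no complete system of obstructions that can be verified in polynomial time.

We first show that a graph with $2^d$ nodes suffices for every face of dimension $d$, and derive membership in coNEXP. For the lower bound, we construct polytopes with few vertices whose quadrilateral faces impose a rigid structure on every admissible graph. The nodes of such a graph must spell out an unsolvable part of a system of exponentially many constraints. This yields both the hardness result and faces of dimension at most $d$ that need $2^{\Omega(d)}$ nodes.

The closest earlier work is Maksimenko's comparison of polytope families by face embeddings [12]. He shows that stable set, set packing and set partitioning polytopes embed into each other, and that the octahedron is not a face of any stable set polytope. For asymmetric traveling salesman polytopes our question is trivial, since every 0/1-polytope is a face of one of them [2]. It is also trivial for projections of faces of cut polytopes, and there the graph has polynomial size whenever the vertices can be recognized efficiently [11]. Testing two polytopes given by their vertices for affine isomorphism is in NP and is graph isomorphism hard [10]. We know of no earlier complexity result for the case in which the graph is not part of the input.

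For complete graphs, a lattice argument of Fiorini, Macchia and Pashkovich [8] shows that $O(d\log d)$ nodes suffice, as we explain in Section 3. The exponential growth is thus caused by admitting graphs that are not complete, as the approach of [3] does.

## 2. The Problem

All isomorphisms in this paper are affine. We write $\delta(S)$ for the cut with shore $S$, and $\mathcal C(G)$ for the cut polytope of a graph $G$. We call $G$ a *host* of a polytope $Q$ if $Q$ is isomorphic to a face of $\mathcal C(G)$, possibly an improper one.

We use the following standard facts, see [6]. Cuts are closed under symmetric difference. Taking the symmetric difference with a fixed cut, called *switching*, induces an automorphism of $\mathcal C(G)$. Gluing the components of $G$ at one node does not change $\mathcal C(G)$, so all hosts are assumed to be connected. Finally, if a convex combination of cut vectors with positive weights lies in a face, then all of these vectors lie in that face.

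In the model of [3], Boolean functions are built from $n$ basic variables by $m$ binary operators. The polytope $P$ has one coordinate for each variable and each subexpression, and one vertex for each truth assignment. We only consider models without exclusive disjunctions or equivalences. For these, Theorem 4.2 of [3] states that $P$ has a host with at most $n+4m$ edges.

We call a constraint $R\subseteq\{0,1\}^\ell$ *harmless* if, for every such $P$ and any $\ell$ distinct coordinates, the convex hull of the vertices of $P$ satisfying $R$ in these coordinates has a host. For $m=0$ the polytope $P$ is a cube, so $\operatorname{conv}R$ has a host whenever $R$ is harmless.

A *set partitioning system* consists of equations requiring certain sums of binary variables to equal one. The convex hull of its solutions is a *set partitioning polytope*. The next lemma is essentially contained in Section 4.4 of [3].

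**Lemma 2.1.** *If a coordinate projection maps a set partitioning polytope isomorphically onto $\operatorname{conv}R$, then $R$ is harmless. In particular, every set partitioning polytope has a host.*

*Proof:* Identify the $\ell$ retained variables of the system with the chosen coordinates of $P$, and add its other variables to the model as basic variables. For each equation, add the disjunction of its variables as a term. The enlarged polytope has a host.

Each disjunction is at most one and at most the sum of its operands, so requiring equality in both defines a face. On this face, all partial disjunctions equal the corresponding partial sums, and all new basic variables are affine functions of the $\ell$ chosen coordinates. Hence the face is isomorphic to the constrained polytope. □

**Example 2.1.** Consider one inequality $a^\top x\le b$ with $a,b\ge0$. If all minimal covers have at most two elements, it is equivalent to constraints $x_i=0$ and $x_i+x_j\le1$. After adding slack variables, Lemma 2.1 shows that it is harmless.

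Otherwise, its polytope has a face isomorphic to $\operatorname{conv}(\{0,1\}^3\setminus\{(1,1,1)\})$. Suppose this face has a host, and switch the origin to the empty cut. The unit vectors become pairwise disjoint cuts with vectors $\chi_1,\chi_2,\chi_3$, so $\chi_1+\chi_2+\chi_3$ is a cut vector. The identity $0+(\chi_1+\chi_2+\chi_3)=(\chi_1+\chi_2)+\chi_3$ puts it in the face, a contradiction.

We will see that no criterion of this kind exists for one equation.

## 3. Upper Bounds

In this section we reduce the search for a host to a finite one. The idea of merging auxiliary variables that agree on all feasible solutions is taken from the theory of gadget reductions [13].

**Theorem 3.1.** *Let $Q$ be a 0/1-polytope of dimension $d$. If $Q$ has a host, then it has one with at most $2^d$ nodes. Given the vertices of $Q$, the absence of a host can be verified nondeterministically in time $2^{O(d^2)}$ times a polynomial in the input length.*

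*Proof:* Let $V$ be the vertex set of $Q$ and fix $v_0\in V$. Let $\Lambda$ be the set of nonzero affine functions on $Q$ that vanish at $v_0$ and are 0/1-valued on $V$. It can be enumerated by trying all 0/1-values on an affine basis. Let $\Gamma$ be the span of $\Lambda$ in $\mathbb F_2^V$. Since rank modulo two is at most real rank, $|\Gamma|\le2^d$.

Let $U$ be the graph on $\Gamma$ in which $e=\sigma\sigma'$ is an edge if $f_e=\sigma+\sigma'$ belongs to $\Lambda$. For a set $E$ of edges of $U$, put $\iota_E=(f_e)_{e\in E}$. This affine map sends $v\in V$ to the vector of the cut with shore $\{\sigma\mid\sigma(v)=1\}$. Call $E$ *good* if $\iota_E$ maps $Q$ isomorphically onto a face of $\mathcal C(\Gamma,E)$.

Let $G$ be a host, switched so that $v_0$ corresponds to the empty cut, and fix a node $y_0$. For each node $y$, let $\sigma_y(v)\in\mathbb F_2$ indicate whether the cut of $v$ separates $y$ from $y_0$. For an edge $yy'$, the function $\sigma_y+\sigma_{y'}$ is a coordinate of the embedding, so it lies in $\Lambda\cup\{0\}$. Thus $y\mapsto\sigma_y$ maps nodes into $\Gamma$, and maps each edge to an edge or a node of $U$.

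Let $E$ be the set of edges so obtained. Taking preimages of shores gives an injective linear map $\mathcal C(\Gamma,E)\to\mathcal C(G)$ whose composition with $\iota_E$ is the given embedding. Preimages of faces are faces, so $E$ is good. This proves the first assertion.

Every good set contains a set $B$ of $d$ edges with linearly independent functions $f_e$. There are $2^{O(d^2)}$ such sets $B$, and we certify for each of them that it lies in no good set.

Start with $E=E(U)$, and let $\bar v$ be the barycenter of $V$. Guess a cut vector $x\notin\iota_E(V)$ in the smallest face of $\mathcal C(\Gamma,E)$ containing $\iota_E(\bar v)$. By Carathéodory's theorem, this property is certified by at most $|E|+1$ further cuts, and the certificate is checked by linear programming. If $E'$ is good and $B\subseteq E'\subseteq E$, then $x_{E'}\in\iota_{E'}(V)$. Hence there are two cases.

- If $x_B\notin\iota_B(V)$, no such $E'$ exists, and we stop.
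- Otherwise $x_B=\iota_B(v)$ for a unique $v\in V$. We delete all edges with $x_e\ne f_e(v)$ and repeat. At least one edge is deleted, and no deleted edge belongs to $B$ or to any such $E'$.

The procedure is therefore sound. If $B$ lies in no good set, then the current set $E$ is never good, so a suitable $x$ always exists. In that case the procedure stops within $4^d$ rounds. □

For comparison, we adapt the argument of Section 6 of [8] to complete hosts.

**Proposition 3.2.** *If a polytope of dimension $d\ge2$ has a complete graph as a host, then it has a complete host with $O(d\log d)$ nodes.*

*Proof:* By [5], the faces of $\mathcal C(K_{N+1})$ are, up to isomorphism, the polytopes $\operatorname{conv}\{xx^\top\mid x\in Y\}$, where $Y\subseteq\{0,1\}^N$ is the zero set of a quadratic polynomial $h$ that is nonnegative on $\{0,1\}^N$.

On $Y$, the functions $1,x_1,\dots,x_N$ span a space of dimension $r\le d+1$. Choose a basis among them that contains $1$. Evaluated at $r$ suitable points, it generates a full lattice in $\mathbb Z^r$ of determinant at most $r!$. Adding a function $x_i$ outside the lattice at least halves the determinant. We obtain a subvector $x'$ of $O(d\log d)$ coordinates and an integer affine map $\Phi$, retaining these coordinates, such that $x=\Phi(x')$ on $Y$.

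For large $\Theta$, the quadratic polynomial $h(\Phi(x'))+\Theta\sum_i\Phi_i(x')(\Phi_i(x')-1)$ is nonnegative for binary $x'$ and vanishes exactly on the projection of $Y$. The face it defines is isomorphic to the given one, as $xx^\top$ is an affine function of $x'x'^\top$ on $Y$. □

## 4. The Reduction

We now associate a small polytope with a system of exponentially many constraints. Section 4.3 shows that the polytope has no host if the system is solvable. Section 4.4 shows that it is isomorphic to a set partitioning polytope otherwise.

### 4.1. Rule Systems

A *test* on binary words $w$ is either a condition $w_l=\beta$ or the trivial test, which every word passes. A *pattern* is a list of pairs of tests. A pair of words $(w,w')$ *matches* the pattern if there is no listed pair $(\tau,\tau')$ such that $w$ passes $\tau$ and $w'$ passes $\tau'$. Any conjunction of conditions $w_l=\beta$, $w'_l=\beta$ and $w_l=w'_{l'}$ is expressed by a pattern with at most two pairs per condition.

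A *rule system* $\mathcal S$ consists of a finite alphabet $\Sigma$, a word $w^0\in\{0,1\}^n$, a letter $\alpha^0\in\Sigma$, and $m$ *rules*. Each rule is a pattern together with a relation $\rho\subseteq\Sigma^2$. In the following, $W$ always denotes a subset of $\{0,1\}^n$ containing $w^0$. A *solution on $W$* is a map $\lambda:W\to\Sigma$ such that $\lambda(w^0)=\alpha^0$, and $(\lambda(w),\lambda(w'))\in\rho$ for every rule and all $w,w'\in W$ matching its pattern. The system is *solvable* if it has a solution on $\{0,1\}^n$.

We first rewrite $\mathcal S$ as a system of difference constraints. Introduce *families* $X_0,\dots,X_{m+1}$ of word length $n$, and families $A$ and $O$ of word length zero. The *variables over $W$* are $A$, $O$ and the pairs $(X_\mu,w)$ with $w\in W$. We write every variable as $(X,w)$, with $w$ empty for $A$ and $O$. The following pairs of families are *linked*.

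| pair | pattern | relation |
|---|---|---|
| $(X_0,X_\mu)$, $1\le\mu\le m+1$ | $w=w'$ | equality |
| $(X_\mu,X_{m+1})$, $1\le\mu\le m$ | that of rule $\mu$ | that of rule $\mu$ |
| $(A,X_0)$ | $w'=w^0$ | $\{(\alpha^0,\alpha^0)\}$ |
| $(A,X_{m+1})$ | always matched | $\{\alpha^0\}\times\Sigma$ |

Let $\pi$ be the least prime exceeding $(m+3)|\Sigma|$, and let $K=\mathbb Z_\pi^2$. Assign distinct nonzero points $g(X,\alpha)$ of the parabola $\{(s,s^2)\}\subseteq K$ to the pairs with $X\ne O$ and $\alpha\in\Sigma$. As in the Sidon sets of Erdős and Turán [7], a nonzero difference of two points of the parabola determines both points.

For a linked pair $(X,Y)$ with relation $\rho$, put
$$\Delta_{XY}=\{0\}\cup\{g(X,\alpha)-g(Y,\alpha')\mid(\alpha,\alpha')\in\rho\}.$$
For $X\neq O$, give $(X,O)$ a pattern that is always matched, and put $\Delta_{XO}=\{0\}\cup g(X,\Sigma)$. Reversed pairs get the reversed pattern and $\Delta_{YX}=-\Delta_{XY}$. All remaining pairs of distinct families get a pattern that is never matched, and $\Delta_{XY}=\{0\}$. For maps $\varphi$ from the variables over $W$ to $K$, consider the constraints
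$$\varphi(X,w)-\varphi(Y,w')\in\Delta_{XY}\quad\text{if }X\ne Y\text{ and }(w,w')\text{ matches the pattern of }(X,Y).\tag{1}$$
Constant maps satisfy (1), and adding a constant preserves solutions.

**Lemma 4.1.** *The nonconstant solutions of (1) over $W$ with $\varphi(O)=0$ are exactly the maps with $\varphi(A)=g(A,\alpha^0)$ and $\varphi(X_\mu,w)=g(X_\mu,\lambda(w))$, where $\lambda$ is a solution of $\mathcal S$ on $W$.*

*Proof:* These maps clearly satisfy (1). Conversely, if $\varphi(O)=0$, then every variable of a family $X\ne O$ has value zero or encodes a letter $\alpha$ as $g(X,\alpha)$. By the property of the parabola, a constraint between linked families says that either both variables are zero, or both encode letters and these letters satisfy the relation. These constraints connect all variables other than $O$. So if $\varphi$ is not constant, all of them encode letters, and the table yields $\lambda$. □

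### 4.2. The Polytope

A *module* is a pair $j=(X,i)$ of a family and an element $i\in K$. Its *positions* $l$ are those of the words of $X$. We distinguish the modules
$$j_1=(O,i_1),\qquad j_2=(A,i_2),\qquad\text{where } i_1=0,\quad i_2=g(A,\alpha^0)\neq 0.$$
Consider a space $\mathbb R^r$ whose unit vectors are named $o$, $q_1$, $q_2$, $t_j$, $a_{jl}$ and $b_{jl}$. Put
$$p^0_{jl}=t_j-b_{jl},\qquad p^1_{jl}=a_{jl},\qquad p^*_{jl}=b_{jl}-a_{jl},\qquad c_i=\sum_X t_{(X,i)},$$
so that
$$t_j=p^0_{jl}+p^1_{jl}+p^*_{jl}.\tag{2}$$
The *directions* are the vectors $o$, $q_h$, $t_j$, $p^0_{jl}$, $p^1_{jl}$, $p^*_{jl}$, and one difference $c_i-c_{i'}$ for each unordered pair $i\ne i'$. They generate $\mathbb Z^r$. For a module $j$ and a test $\tau$, let $j[\tau]=t_j$ if $\tau$ is trivial, and $j[\tau]=p^\beta_{jl}$ if $\tau$ is the test $w_l=\beta$. The following pairs of directions are said to *conflict*:

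- **(C1)** $p^0_{jl}$ and $p^1_{j'l}$, for modules $j,j'$ of the same family, including $j=j'$;
- **(C2)** $(X,i)[\tau]$ and $(Y,i')[\tau']$, for $X\ne Y$, all $i,i'$, and all $(\tau,\tau')$ in the pattern of $(X,Y)$;
- **(C3)** $t_{(X,i)}$ and $t_{(Y,i')}$, for $X\ne Y$ and $i-i'\in\Delta_{XY}$;
- **(C4)** every $p^*_{jl}$ and each of $q_1$, $q_2$ and $c_i-c_{i'}$;
- **(C5)** $q_1$ and $q_2$, as well as $q_h$ and $t_j$ for $j\ne j_h$;
- **(C6)** $o$ and every other direction.

Each conflict $\{p,p'\}$ defines a *fiber* $F=\{0,p,p',p+p'\}$, the vertex set of a parallelogram with *sides* $p$ and $p'$. There is one further fiber
$$T=\{c_i\mid i\in K\}\cup\{c_{i_1}+q_1,\ c_{i_2}+q_2\},$$
which is the vertex set of a simplex. With a new unit vector $\mathbf e_F$ for each fiber, we form the Cayley polytope
$$Q(\mathcal S)=\operatorname{conv}V,\qquad V=\{(\mathbf e_F,u)\mid F\text{ a fiber},\ u\in F\}.$$
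We identify $p\in\mathbb R^r$ with $(0,p)$. Every union of fibers spans a face of $Q(\mathcal S)$.

Conflicting directions have entries $0,\pm1$ and disjoint supports, so every fiber has a translate in $\{0,1\}^r$. Translating the fibers separately is an isomorphism. We can thus compute in polynomial time the vertices of a 0/1-polytope isomorphic to $Q(\mathcal S)$, and all points of $V$ are vertices. If $\Sigma$ and $m$ are fixed and all patterns have length $O(n)$, then $|V|=O(n)$.

A *literal* $x=(X,w,i)$ is a variable together with a *value* $i\in K$. Its module is $j=(X,i)$, and its directions are $t_j$ and all $p^{w_l}_{jl}$. We denote the only literal of the module $j_h$ by $x_h$. Two distinct literals are *exclusive* if no two of their directions conflict. By (C1) to (C3), distinct literals $(X,w,i)$ and $(Y,w',i')$ are exclusive exactly if they belong to the same variable, or
$$X\ne Y,\qquad (w,w')\text{ matches the pattern of }(X,Y),\qquad i-i'\notin\Delta_{XY}.\tag{3}$$
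Exclusive literals therefore have different values. Moreover, $\varphi$ satisfies (1) if and only if no two of the literals $(X,w,\varphi(X,w))$ are exclusive.

### 4.3. The Structure of a Host

We start with a variant of the argument behind the adjacency criterion of Barahona and Mahjoub [1].

**Lemma 4.2.** *Let $G$ be connected, and let $x$, $x+u$, $x+u'$, $x+u+u'$ be the vertices of a two-dimensional face of $\mathcal C(G)$. Let $\delta(S)$ and $\delta(S')$ be the supports of $u$ and $u'$. Then all end nodes of edges of $\delta(S)$ lie on one side of $\delta(S')$.*

*Proof:* The two supports are disjoint, since all four vectors are binary. After switching, the face consists of the cuts $\emptyset$, $\delta(S)$, $\delta(S')$ and $\delta(S\triangle S')$. The last one is the disjoint union of $\delta(S\cap S')$ and $\delta(S\cup S')$, so $\delta(S\cap S')$ belongs to the face.

The sets $S$ and $S'$ divide the nodes into four classes. Every shore of the four cuts is a union of an even number of classes, whereas $S\cap S'$ is a single class. As $G$ is connected, a cut determines its shores, so some class is empty. Passing to complements if necessary, we may assume $S\cap S'=\emptyset$. Every edge of $\delta(S)$ then has an end outside $S'$. It is not in $\delta(S')$, so both of its ends are outside $S'$. □

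Now let $G$ be a host of $Q(\mathcal S)$, and let $L$ be the linear part of the embedding. For every direction $p$, the vector $L(p)$ is a difference of two distinct cut vectors. Hence, for each $p\in\mathbb Z^r$, the vector $L(p)$ is integral, and the edges on which it is odd form a cut $D(p)$. This cut is nonempty if $p$ is a direction.

Choose as *root* an end node of an edge of $D(o)$. For a node $y$, let $y(p)\in\mathbb F_2$ indicate whether $D(p)$ separates $y$ from the root. The map $p\mapsto y(p)$ is additive. A direction $p\ne o$ is *active* at $y$ if $y(p)=1$.

**Lemma 4.3.** *If $y$ and $y'$ are equal or adjacent, then no direction active at $y$ conflicts with a direction active at $y'$.*

*Proof:* Let $p,p'\ne o$ conflict. Let $F$ and $F'$ be the fibers of $\{p,p'\}$ and $\{o,p'\}$. They span a face that is a prism, in direction $p'$, over the tetrahedron with vertices
$$(\mathbf e_F,0),\quad(\mathbf e_F,p),\quad(\mathbf e_{F'},0),\quad(\mathbf e_{F'},o).$$
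For two of these vertices $v,v'$, let $D_{vv'}\ne\emptyset$ be the symmetric difference of their cuts. By Lemma 4.2, it lies entirely on one side of $D(p')$. The sets $D_{vv'}$ and $D_{v'v''}$ lie on the same side, since otherwise $D_{vv''}=D_{vv'}\triangle D_{v'v''}$ would meet both sides. So all six sets lie on the same side, and they include $D(p)$ and $D(o)$.

By the choice of the root, $p'$ is inactive at both ends of every edge of $D(p)$. The same holds with $p$ and $p'$ exchanged. Consequently, no edge leaves the set of nodes at which both directions are active. This set does not contain the root, so it is empty. If $p$ were active at $y$ and $p'$ at a neighbor $y'$, then $yy'$ would thus belong to $D(p)$, contradicting the activity of $p'$ at $y'$. □

**Proposition 4.4.** *If $Q(\mathcal S)$ has a host with $N$ nodes, then there is a set $W$ of at most $(m+2)N+1$ words on which $\mathcal S$ has no solution.*

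*Proof:* We attach literals to the nodes of the host, and show that a solution on their words would produce an additional vertex of the face.

For $h=1,2$, choose an edge $e_h\in D(q_h)$, and choose $\varepsilon_h\in\{0,1\}$ such that $e_h\in D(t_{j_h}+\varepsilon_hq_h)$. Put $\tilde t_{j_h}=t_{j_h}+\varepsilon_hq_h$, put $\tilde t_j=t_j$ for all other modules, and let $\tilde c_i=\sum_X\tilde t_{(X,i)}$. The points $\tilde c_i$ belong to $T$, so the corresponding cuts $C_i$, for $i\in K$, are the vertices of a face of $\mathcal C(G)$. Since $C_i\triangle C_{i'}=D(\tilde c_i-\tilde c_{i'})$, there is an $\mathbb F_2$-valued function $\omega$ such that, for every $i$,
$$y\mapsto\omega(y)+y(\tilde c_i)$$
is the indicator function of a shore of $C_i$.

Call a node *clean* if no $p^*_{jl}$ is active at it. Let $y$ be clean, and let $j=(X,i)$ satisfy $y(\tilde t_j)=1$. By (2), exactly one of $p^0_{jl}$ and $p^1_{jl}$ is active for each position $l$; note that $j_1$ and $j_2$ have no positions. This determines a literal $(X,w,i)$. Let $M(y)$ be the set of all literals obtained in this way.

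If $y,y'$ are clean and equal or adjacent, then the literals in $M(y)\cup M(y')$ are pairwise exclusive. Indeed, if no $q_h$ is active at $y$ or $y'$, then all directions of these literals are active at the respective node, and Lemma 4.3 applies. If $q_h$ is active at one of the two nodes, then Lemma 4.3 and (C5) give
$$M(y)\cup M(y')\subseteq\{x_h\}.\tag{4}$$
In particular, $M(y)$ involves at most one word of each family, and $y(\tilde c_i)=1$ holds exactly if $M(y)$ contains a literal of value $i$.

Let $W$ consist of $w^0$ and all words of length $n$ occurring in the sets $M(y)$. Then $|W|\le(m+2)N+1$. Suppose that $\mathcal S$ has a solution on $W$, let $\varphi$ be the map given by Lemma 4.1, and put
$$\kappa(X,w,i)=i-\varphi(X,w).$$
By (1) and (3), exclusive literals have different images under $\kappa$. On the other hand, $\kappa(x_1)=\kappa(x_2)=0$.

For clean $y$, let $\eta_i(y)$ indicate whether $i\in\kappa(M(y))$. For all other nodes, let $\eta_i(y)=y(\tilde c_i)$. Let $C'_i$ be the cut whose shore has the indicator function $\omega+\eta_i$. We claim that every edge $yy'$ lies in equally many of the cuts $C_i$ and of the cuts $C'_i$.

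Suppose first that both ends are clean. Both the value map and $\kappa$ are injective on $M(y)\cup M(y')$. So some permutation $\theta$ of $K$ sends the value of each of these literals to its image under $\kappa$. The edge then lies in $C_i$ if and only if it lies in $C'_{\theta(i)}$.

Suppose next that one end is not clean. By Lemma 4.3 and (C4), no $q_h$ and no $c_i-c_{i'}$ is active at either end. Thus $y(\tilde c_i)$ and $y'(\tilde c_i)$ do not depend on $i$. A clean end therefore carries either no literal or $|K|$ literals. It follows that $\eta_i(y)=y(\tilde c_i)$ and $\eta_i(y')=y'(\tilde c_i)$ for all $i$. This proves the claim.

The cuts $C'_i$ thus have the same barycenter as the cuts $C_i$. The latter span a face, so $C'_0=C_i$ for some $i$.

Now consider $e_h=yy'$. The direction $q_h$ is active at one of its ends, so both ends are clean by (C4). By (4) and the choice of $\varepsilon_h$, one end carries $\{x_h\}$ and the other carries no literal. The entry of $C'_0$ at $e_h$ is therefore $\omega(y)+\omega(y')+1$, and $C_i$ has this entry only if $i=i_h$. Applying this to $h=1,2$ gives $i_1=i_2$, a contradiction. □

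### 4.4. A Set Partitioning Formulation

For the converse, we construct partitions of $V$ into sets whose indicator functions are affine. Fix $W$. We define linear functions on $\mathbb R^r$ by listing their nonzero values on the directions other than the $c_i-c_{i'}$. All these values respect (2).

- $z_o$ has value $1$ on $o$.
- For a literal $x$ over $W$, the function $z_x$ has value $1$ on the directions of $x$.
- For $h=1,2$, the function $z_h$ has value $1$ on $q_h$. We also put $z'_h=z_{x_h}-z_h$.
- For $\beta\in\{0,1\}$, the *step* $s^\beta_{jl}$ has value $1$ on $p^\beta_{jl}$ and value $-1$ on $p^*_{jl}$.
- For a family $X$, the function $B_X$ has value $1$ on all $t_j$ and $p^*_{jl}$ with $j$ a module of $X$.

For a variable $(X,w)$ over $W$, add to $B_X$ the steps $s^{w_l}_{jl}$, for all modules $j$ of $X$ and all $l$, one at a time in a fixed order. This chain ends in
$$B_{X,w}=\sum_{i\in K}z_{(X,w,i)}.$$
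The *blocks* of $X$ are the members of these chains, including $B_X$, together with all functions $B_X+s^\beta_{jl}$ with $j$ a module of $X$. Every block vanishes on all $c_i-c_{i'}$.

Let $Z_W$ consist of all functions just introduced and their negatives. We use the following *tuples* in $Z_W$, each of which has sum zero:

- **(T1)** $(z,-z)$;
- **(T2)** $(z_h,\,z'_h,\,-z_{x_h})$;
- **(T3)** $(B,\,s,\,-B-s)$, where $s$ is a step and $B$, $B+s$ are blocks;
- **(T4)** the functions $z_{(X,w,i)}$ for $i\in K$, together with $-B_{X,w}$.

Inspection of (C1) to (C6) shows that each tuple, and each pair $(z_x,z_{x'})$ with $x,x'$ exclusive, has the following property:

> $(\ast)$ On each direction, at most one member has value $1$, at most one has value $-1$, and all others vanish. Of two conflicting directions, at least one is annihilated by all members.

For (C4), note that only steps and blocks can be nonzero on a direction $p^*_{jl}$, that these vanish on $q_h$ and $c_i-c_{i'}$, and that $B_{X,w}$ vanishes on every $p^*_{jl}$.

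On $T$, the function $z_o$, the steps and the blocks are constant. For a literal $x$ of value $i$, the function $z_x$ is the indicator of $\{c_i\}$, or of $\{c_i,c_i+q_h\}$ if $i=i_h$. The functions $z_h$ and $z'_h$ are the indicators of $\{c_{i_h}+q_h\}$ and $\{c_{i_h}\}$, respectively.

It follows that, for every $z\in Z_W$, the function
$$(\mathbf e_F,u)\mapsto z(u)-\min_Fz$$
is the indicator function of a set $[z]\subseteq V$. It extends to an affine function on $Q(\mathcal S)$. It also follows that the sets $[z]$ are pairwise disjoint within each tuple and each exclusive pair. For a tuple, their indicator functions add up to a constant on each fiber. So these sets, together with the fibers on which all members of the tuple are constant, partition $V$.

The set partitioning system $\Pi_W$ records these partitions. It has a binary variable $\xi(F)$ for each fiber, $\xi(z)$ for each $z\in Z_W$, and $\xi(x,x')$ for each exclusive pair of literals over $W$. Its equations are
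$$\begin{aligned}
&\sum_F\xi(F)=1,\\
&\sum_{z\in\mathcal T}\xi(z)+\sum_{F:\ \text{all }z\in\mathcal T\text{ are constant on }F}\xi(F)=1&&\text{for each tuple }\mathcal T,\\
&\xi(z_x)+\xi(z_{x'})+\xi(x,x')=1&&\text{for each exclusive pair.}
\end{aligned}$$
Evaluating the indicator functions at $v\in V$ gives a solution $\xi^v$. The set $Z_W$ spans the dual of $\mathbb R^r$, so $v\mapsto\xi^v$ extends to an injective affine map on $Q(\mathcal S)$.

**Proposition 4.5.** *Let $\xi$ be a binary solution of $\Pi_W$ that differs from all $\xi^v$. Then $\mathcal S$ has a solution on $W$. If, in addition, $\xi$ lies in the affine hull of the points $\xi^v$, then $\mathcal S$ has a constant solution on $W$.*

*Proof:* Let $F$ be the fiber with $\xi(F)=1$. By (T1), we have $\xi(z)=0$ if $z$ is constant on $F$, and $\xi(-z)=1-\xi(z)$ otherwise.

Call $F$ *special* if $F=T$ or $F$ has a side $c_i-c_{i'}$. In the latter case its other side is $o$ or some $p^*_{jl}$. On a special fiber, each $B_{X,w}$ is constant, but not all of its summands $z_{(X,w,i)}$ are. By (T4), each variable then has exactly one literal $x$ with $\xi(z_x)=1$. No two of these literals are exclusive, so their values define a solution $\varphi$ of (1) over $W$.

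We show that $\xi=\xi^v$ for some $v$, unless $F$ is special and $\varphi$ is not constant. The first assertion then follows from Lemma 4.1. The variables $\xi(x,x')$ are determined by the others and can be ignored.

Let $F=T$ and $\varphi\equiv i$. By (T2), we have $\xi(z_h)+\xi(z'_h)=\xi(z_{x_h})$. If $\xi(z_h)=1$ for some $h$, then $i=i_h$, and $\xi$ comes from the point $c_i+q_h$ of $T$. Otherwise it comes from $c_i$.

Now let $F$ have sides $p$ and $p'$, and put $Z(p)=\{z\in Z_W\mid z(p)=1\}$. It suffices to show that $\xi$ has constant values $\gamma$ on $Z(p)$ and $\gamma'$ on $Z(p')$, since it then comes from the point $\gamma p+\gamma'p'$ of $F$.

Call $z,z'\in Z(p)$ *joined* if $z$ and $-z'$ occur in a common tuple, or vice versa. By $(\ast)$, the other members of that tuple are constant on $F$, so $\xi(z)=\xi(z')$. We go through the possible sides $p$.

- $Z(o)$ has only one element.
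- $Z(q_h)=\{z_h,-z'_h\}$, and these are joined by (T2).
- $Z(t_j)$ consists of the $z_x$ with module $j$, the blocks of its family $X$, and $z'_h$ if $j=j_h$. Here (T2) joins $z'_h$ to $z_{x_h}$, and (T4) joins each $z_x$ to a block. Removing steps by (T3) connects each block to $B_X$.
- For $\beta\in\{0,1\}$, the set $Z(p^\beta_{jl})$ consists of $s^\beta_{jl}$, some functions $z_x$ and some blocks. Again (T4) joins each $z_x$ to a block. From a block, remove steps by (T3) until $s^\beta_{jl}$ is the next to be removed. The block reached is joined to $s^\beta_{jl}$.
- $Z(p^*_{jl})$ consists of $-s^0_{jl}$, $-s^1_{jl}$ and some blocks. Removing steps connects each of these blocks to $B_X$ within $Z(p^*_{jl})$. Since $B_X+s^0_{jl}$ and $B_X+s^1_{jl}$ are blocks, $B_X$ is joined to both $-s^0_{jl}$ and $-s^1_{jl}$.
- $Z(c_i-c_{i'})$ consists of the $z_x$ of value $i$, the $-z_x$ of value $i'$, and possibly functions $\pm z'_h$, which (T2) joins to $\pm z_{x_h}$. In this case $\varphi$ takes only the values $i$ and $i'$. If $\varphi$ is constant, then $\xi$ is constant on $Z(c_i-c_{i'})$.

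This proves the first assertion.

For the second, we know that $F$ is special, and there is $u\in\mathbb R^r$ with $\xi(z)=z(u)-\min_Fz$ for all $z\in Z_W$. The steps $s^0_{jl}$ and $s^1_{jl}$ agree on $F$. Moreover, $\xi(s^0_{jl})=\xi(s^1_{jl})$: either both steps are constant on $F$, or $p^*_{jl}$ is a side and the fifth case above applies. Hence $s^0_{jl}(u)=s^1_{jl}(u)$.

If $x$ and $x'$ are literals of the same module, then $z_x-z_{x'}$ is a sum of terms $\pm(s^1_{jl}-s^0_{jl})$. It thus vanishes on $F$ and at $u$, so $\xi(z_x)=\xi(z_{x'})$. Therefore $\varphi(X,w)$ does not depend on $w$, and the solution given by Lemma 4.1 is constant. □

**Theorem 4.6.** *If $\mathcal S$ is solvable, then $Q(\mathcal S)$ has no host. Otherwise, $v\mapsto\xi^v$ induces an isomorphism from $Q(\mathcal S)$ onto the set partitioning polytope of $\Pi_{\{0,1\}^n}$.*

*Proof:* A solution restricts to every $W$, so the first assertion follows from Proposition 4.4. The second is Proposition 4.5 with $W=\{0,1\}^n$. □

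## 5. Lower Bounds

### 5.1. Recognition and Constraints

We use Theorem 2.2 of Gottesman and Irani [9]. It provides a fixed finite set $\Sigma$ of tiles, fixed relations specifying the admissible horizontal and vertical neighbors, and a tile $\alpha^0$, such that the following problem is NEXP-complete: given $N$ in binary, can the $N\times N$ grid be tiled with $\alpha^0$ in all four corners?

**Theorem 5.1.** *It is coNEXP-complete, under polynomial-time many-one reductions, to decide whether a polytope $Q$ is isomorphic to a face of the cut polytope of some graph. This holds for each of the following inputs:*

*(a) the list of vertices of a 0/1-polytope $Q$;*

*(b) integers $a_1,\dots,a_\ell,b$ in binary encoding, where $Q=\operatorname{conv}\{x\in\{0,1\}^\ell\mid a^\top x=b\}$.*

*Moreover, it is coNEXP-hard to decide whether an equation as in (b) is harmless.*

*Proof:* Membership follows from Theorem 3.1. In case (b), we first enumerate the vertices.

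For hardness, let $N\ge2$. Encode a cell of the grid by a word consisting of two numbers with $\nu=\lceil\log_2N\rceil$ bits each. The condition that one number is the successor of another is a disjunction of $\nu$ patterns, one for each length of the carry. The condition that a number is less than $N$ is a disjunction of at most $\nu$ conditions fixing a prefix. Hence $O(\nu^3)$ rules express the constraints on neighbors and corners. With $w^0=(0,0)$, we obtain in polynomial time a rule system $\mathcal S$ that is solvable exactly if a tiling exists. Theorem 4.6 and Lemma 2.1 now prove (a).

For (b), let $W=\{(0,0),(1,0),(0,1)\}$. There is no constant solution on $W$, as otherwise $\alpha^0$ alone would tile every grid. The system $\Pi_W$ and the set $R=\{\xi^v\mid v\in V\}$ of its solutions coming from vertices can be computed in polynomial time. Every binary point of the affine hull of $R$ solves $\Pi_W$, so it belongs to $R$ by Proposition 4.5.

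Compute integer equations $a_k^\top x=b_k$ for this affine hull, and choose an integer $\Theta>\max_k(\|a_k\|_1+|b_k|)$. By the usual aggregation argument, the single equation
$$\sum_k\Theta^k\,(a_k^\top x-b_k)=0$$
has exactly the binary solutions $R$. As $\operatorname{conv}R\cong Q(\mathcal S)$, this proves (b).

If $\mathcal S$ is solvable, then $\operatorname{conv}R$ has no host, so the equation is not harmless. Otherwise, the polytope of $\Pi_{\{0,1\}^n}$ projects isomorphically onto $\operatorname{conv}R$, and the equation is harmless by Lemma 2.1. □

By the nondeterministic time hierarchy theorem, none of these problems is in coNP, and hence none is in P. The gap in Theorem 4.6 also yields hardness for other families of polytopes.

**Corollary 5.2.** *Given the vertices of a 0/1-polytope, it is coNEXP-hard to decide whether it is isomorphic to a set partitioning polytope. The same holds for faces of stable set polytopes and for faces of Boolean quadric polytopes of arbitrary graphs.*

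*Proof:* Every set partitioning polytope is a face of a stable set polytope. The stable set polytope of a graph is isomorphic to the face of its Boolean quadric polytope on which all products vanish. Every Boolean quadric polytope has a host by [5]. So each of the three classes contains, up to isomorphism, all set partitioning polytopes, and only polytopes with a host. The reduction for (a) therefore applies unchanged. □

### 5.2. The Size of a Host

**Theorem 5.3.** *For every $n\ge1$ there is a 0/1-polytope with $O(n)$ vertices that has a host, but has no host with fewer than $2^n/10$ nodes.*

*Proof:* Let $\Sigma=\{0,1,\bot\}$, $w^0=0\cdots0$ and $\alpha^0=1$. For $\beta\in\{0,1\}$, take a rule that applies if $w_1=0$ and $w'=w_2\cdots w_n\beta$, and that forbids only the pair $(\beta,\bot)$. A third rule applies if $w_1=1$ and $w'=w$, and allows only $(\bot,\bot)$. The resulting polytope $Q(\mathcal S)$ has $O(n)$ vertices.

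Suppose $\lambda$ is a solution on all words. Starting from $w^0$, repeatedly replace $w$ by $w_2\cdots w_n\lambda(w)$. The first two rules ensure that the letter $\bot$ is not met during the first $n$ replacements. The word then reached starts with $1$, which violates the third rule. So $\mathcal S$ is not solvable, and $Q(\mathcal S)$ has a host.

Now let $W$ omit some word $u$ with $u_1=1$. For $0\le k<n$, assign the letter $u_{k+1}$ to the word $0^{n-k}u_1\cdots u_k$; these $n$ words are distinct. Assign $\bot$ to all other words. The only violated condition involves $u$, so we obtain a solution on $W$.

The set provided by Proposition 4.4 must therefore contain $w^0$ and all $2^{n-1}$ words starting with $1$. Since $m=3$, every host with $N$ nodes satisfies $5N+1\ge2^{n-1}+1$. □

**Corollary 5.4.** *Among the polytopes of dimension at most $d$ that have a host, the largest number of nodes needed in a host is $2^{\Theta(d)}$.*

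*Proof:* Combine Theorems 3.1 and 5.3, noting that a polytope with $O(n)$ vertices has dimension $O(n)$. □

Each polytope of Theorem 5.3 is an affine image of a simplex with $O(n)$ vertices. This simplex is defined by one partitioning equation, so it has a host with $O(n)$ edges by [3]. Thus the two kinds of representation used in [3], as a face and as a projection of a face, can differ exponentially in size even when both exist.

## 6. Conclusion

We asked which constraints preserve the representation of a Boolean optimization problem as a face of a cut polytope. For one inequality with nonnegative coefficients, the answer can be read off from its minimal covers. For one equation, the question is already coNEXP-hard. Recognizing faces of cut polytopes is coNEXP-complete, and the smallest suitable graph can be exponential in the number of vertices of the face. Sufficient conditions such as those in [3] can therefore not be completed to an efficiently testable characterization.

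Our hardness proof relies on quadrilateral faces, which cut polytopes of complete graphs do not have. We leave open the complexity of recognition for complete graphs, and whether harmlessness can itself be decided in coNEXP.
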